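# Cluster-Reduce Revisited: Asymptotically Tight Error Bounds for Compressing Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster-Reduce (Zhao et al., KDD 2021) compresses a Count-Min sketch by a ratio $\lambda$, letting each counter choose among $K=2^\mu$ nearby clusters through a $\mu$-bit indicator. For $\mu=1$, its main theorem bounds the expected error of the optimal classification by $(2\sqrt{2\lambda+1}-3)\,dn$, where $dn$ is the sum of the counters. We improve this theorem in three ways. First, for $\mu=1$ the error is at most $\min\{\lambda-1,\sqrt{(3\lambda-1)/2}\}\,dn$ on every nonnegative array, and the leading constant $\sqrt{3/2}$ is optimal as $\lambda\to\infty$. Second, under fully random hashing, when the width and then $\lambda$ tend to infinity, the expected 1-bit error on the worst stream is $(c_*+o(1))\sqrt\lambda\,dn$. The constant is given by a variational formula and satisfies $0.675<c_*\le0.68$, whereas the earlier bound has constant $2\sqrt2$. Third, we determine the worst-case error of the optimal classification up to absolute constants for all $\lambda,K\ge2$, and up to a factor $1+o(1)$ when both tend to infinity.

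**CCS CONCEPTS:** Theory of computation → Data compression.

**KEYWORDS:** Sketch Compression, Count-Min Sketch, Error Bounds

## 1 INTRODUCTION

### 1.1 Background and Motivation

Devices that summarize data streams with sketches, such as Count-Min (CM) [2] and its conservative-update variant CU [3], often must shrink them before transmission. Hokusai [4] adds counters together, and Elastic [5] keeps the maximum of each group. Cluster-Reduce, due to Zhao et al. [1], is more accurate. It classifies nearby counters of similar value into a cluster, stores the maximum of each cluster, and records each counter's choice in a short indicator. The result never underestimates and can be queried directly.

Choosing the compression ratio $\lambda$ and the indicator length $\mu$ requires knowing the *compression error*, that is, the total amount by which the counters are raised.

### 1.2 Limitations of Prior Art

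For a CM sketch with $d$ hash functions and $n$ items, Theorem 6.2 of [1] bounds the expected error of the optimal 1-bit classification by

$$\big(2\sqrt{2\lambda+1}-3\big)\cdot dn. \tag{1}$$

To our knowledge this is still the best published bound for the format. Its proof treats the counters as i.i.d., so it gives no guarantee for an individual sketch. It has no matching lower bound. It also does not show what is gained from the multi-bit indicators that [1] recommends.

### 1.3 Our Proposed Approach

The analysis in [1] splits the counters at a fixed rank. We instead give each cluster a random *cap*, chosen so that a counter's expected charge is at most a small base amount plus a multiple of its value. The main difficulty is that clusters are shared, so each cap must suit several groups whose counters may have very different scales. For the lower bounds, we construct streams on which no classification does asymptotically better.

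### 1.4 Contributions

- **One bit, every array (Theorem 4.2).** The error is at most $\min\{\lambda-1,\sqrt{(3\lambda-1)/2}\}$ times the sum of the counters. This is smaller than (1) for every $\lambda\ge2$, and it holds for any hash functions and for CU. Its leading constant is optimal over all arrays.
- **One bit, random hashing (Theorem 4.4).** For wide sketches with fully random hashing and $\lambda\to\infty$, we find the exact leading constant $c_*\in(0.675,0.68]$ of the quantity bounded in (1).
- **Any number of bits (Theorem 4.8).** We determine the worst-case error of the optimal classification up to absolute constants, and asymptotically when $\lambda$ and $K=2^\mu$ both grow. It is $\Theta(\lambda^{1/K})\,dn$ for fixed $K$. The lower bounds already hold for wide CM sketches with fully random hashing.

| Bound on 1-bit error$/dn$ | $\lambda=2$ | $4$ | $8$ | $16$ | $\lambda\to\infty$ |
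|---|---|---|---|---|---|
| [1], in expectation | 1.47 | 3.00 | 5.25 | 8.49 | $\sqrt{8\lambda}$ |
| Theorem 4.2, always | 1.00 | 2.35 | 3.39 | 4.85 | $\sqrt{1.5\lambda}$ |
| Theorem 4.4, in expectation, wide sketches | | | | | $c_*\sqrt\lambda$ |

## 2 BACKGROUND AND RELATED WORK

In this section, we define the compression error and then review related work.

### 2.1 The Clustered Sketch

A nonnegative array $\mathcal A$ with sum $S>0$ has $w_o=\lambda w_c$ counters, divided into groups $1,\dots,w_c$ of $\lambda$ consecutive counters. A counter of group $g$ is classified into one of its $K$ *candidates*, the clusters $g,\dots,g+K-1$. We allow any integer $K\ge2$. The *representative* of a cluster is its largest counter, or $0$ if it is empty.

The *cost* of a classification is the sum, over all counters, of their representatives. Let $\mathrm{Err}_K(\mathcal A)$ be the minimum cost minus $S$. For $K=2$ this is the error of the dynamic program of [1]. Put

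$$\Gamma(\lambda,K)=\sup_{\mathcal A}\ \mathrm{Err}_K(\mathcal A)/S .$$

In a CM sketch, each distinct ID throws $d$ *balls* into the array, each weighing the frequency of that ID. A counter is the total weight of its balls, so $S=dn$. *Fully random hashing* means that all balls land independently and uniformly. For fixed $d$, let $\Gamma^-(\lambda,K)$ and $\Gamma^+(\lambda,K)$ be the lower and upper limits, as $w_c\to\infty$, of

$$\sup_{\text{streams}}\ E[\mathrm{Err}_K(\mathcal A)]/(dn)$$

under fully random hashing. Clearly $\Gamma^-\le\Gamma^+\le\Gamma$.

### 2.2 Related Work for Compressing Sketches

Harris et al. [6] adapt compression ratios to the traffic at each node. TreeSensing [7] and BitSense [8] use compressive sensing, while CounterSnake [9] and Sublime [10] use variable-size counters. These works use different representations. Our lower bounds concern the format of [1] only.

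### 2.3 Related Work for Rounding

Rounding up to a few levels is a classical one-sided quantization problem; see [11]. Randomly shifted geometric grids are standard in online bidding [12]. The ladder in Section 3.2 is also known. The preprint [13] studies random rounding with a bounded number of levels, obtains the integral equation (2), and identifies its solution with the M/D/1 waiting-time tail. We claim no novelty for this scalar problem, and prove the facts we need about it (Lemmas 4.7 and C.1) for completeness. The idea of alternating low and high clusters comes from *Greedy-t* in [1].

## 3 THE CLASSIFICATION STRATEGIES

In this section, we present three strategies. Each gives every cluster a random cap. A counter joins the candidate with the smallest cap that is at least its value, and that cap is its *charge*. Representatives never exceed caps, so $S+\mathrm{Err}_K(\mathcal A)$ is at most the expected total charge.

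Let $M_g$ be the maximum of group $g$, with $M_g=0$ outside $1,\dots,w_c$. The symbols $U,U_1,U_2,\dots$ denote uniform variables on $(0,1)$.

### 3.1 Alternate: Using 1-bit Indicators

Put

$$C=1+\sqrt{\tfrac{3\lambda-1}{2}},\qquad H_k=\max(M_{k-1},M_k),\qquad B_k=\frac{H_{k-1}+H_k+H_{k+1}}{2C}.$$

Choose a parity with a fair coin. Cluster $k$ gets the cap $H_k$ if $k$ has that parity, and $UB_k$ otherwise.

### 3.2 Ladder: Using Multi-bit Indicators

For $C>1$ put $\rho=1/C$. Let $\tau(v)=P(U_1+\dots+U_J>v)$, where all variables are independent and $P(J\ge j)=\rho^j$ for $j\ge0$. This is the Pollaczek–Khinchine form of the M/D/1 waiting time [14]. The function $\tau$ equals $1$ for $v<0$, and is continuous and strictly decreasing on $[0,\infty)$ with $\tau(0)=\rho$.

As $\rho$ goes from $0$ to $1$, the value $\tau(K-1)$ increases continuously and strictly from $0$ to $1$. For $N>1$, let $C_K(N)$ be the value of $C$ for which $\tau(K-1)=1/N$. Fix this $C$ and put $b(s)=\tau(K-1-s)$. Conditioning on $J\ge1$ and on $U_1$ gives

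$$C\,b(s)=\int_s^{s+1}b(v)\,dv\qquad(0\le s\le K-1). \tag{2}$$

The *ladder* consists of the $K$ levels $b(U),b(U+1),\dots,b(U+K-1)=1$. Let $\mathrm{up}(x)$ be the smallest level that is at least $x$. If $x=b(s)$ with $0\le s\le K-1$, then $\mathrm{up}(x)=b(s')$ with $s'$ uniform on $[s,s+1)$. Hence

$$E\,\mathrm{up}(x)=\min\{1,\ C\max(x,1/N)\}\qquad(0\le x\le1). \tag{3}$$

Given $0<\delta\le1$, the strategy takes $N=5K\lambda/\delta^2$ and gives cluster $k$ the cap $T_k\cdot b(U+(k\bmod K))$, where

$$T_k=\sum_g M_g\,(1+\delta)^{-\mathrm{dist}(k,\,[g,\,g+K-1])/K}.$$

### 3.3 Grid: Using Long Indicators

Let $r\ge2$ be an integer with $K\ge4r$. Put $h=\lfloor K/2\rfloor$ and $s=\lfloor h/(2r)\rfloor\ge h/(4r)$. For $j\ge0$, *block* $j$ consists of the groups $jh+1,\dots,(j+1)h$, with the last block padded by zeros. Let $S_j$ be its sum, and put

$$W_j=\sum_{j'}2^{-|j-j'|}S_{j'},\qquad m_j=\frac{W_j}{r^2h\lambda}.$$

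**Reserved clusters.** Reserve the clusters whose index is divisible by $r$. The clusters $(j+1)h+1,\dots,(j+2)h$ are candidates for all of block $j$, and at least $2s$ of them are reserved. Use as their caps the $s$ largest counters of the block and the values $m_j/s,2m_j/s,\dots,m_j$. Unused reserved clusters get cap $0$.

**Other clusters.** Number these consecutively by $\ell$. Every group has at least $K'=K-\lceil K/r\rceil$ consecutive ones as candidates. Let $L_\ell$ be the least $m_j$ over the blocks containing a group that can use $\ell$, and put $z=\ln(16r^3\lambda)/(K'-1)$. The cap of $\ell$ is the unique number $e^{z(i+U)}$ in $[L_\ell,L_\ell e^{zK'})$ with $i\equiv\ell\pmod{K'}$.

## 4 MATHEMATICAL ANALYSIS

In this section, we analyze 1-bit indicators and then multi-bit indicators.

### 4.1 The Error with 1-bit Indicators

**Lemma 4.1.** *The expected total charge of Alternate is at most $CS$, where $C=1+\sqrt{(3\lambda-1)/2}$.*

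*Proof.* Let $M=\sum_gM_g$. Then $\sum_kH_k\le2M$ and $\sum_kB_k\le3M/C$. Single out one maximum counter in each group $g$. Its expected charge is at most $(H_g+H_{g+1})/2$, so these counters contribute at most $2M$.

Let $x$ be any other counter of group $g$. A cap $UB$ has mean $B/2$ and falls below $x$ with probability at most $x/B$. So the expected charge of $x$ is at most

$$\frac{B_g+B_{g+1}}4+\frac x2\left(\frac{H_g}{B_{g+1}}+\frac{H_{g+1}}{B_g}\right)\le\frac{B_g+B_{g+1}}4+Cx.$$

Here we used $B_g,B_{g+1}\ge(H_g+H_{g+1})/(2C)$, and the second term is absent if $x=0$. The total is therefore at most

$$2M+\frac{3(\lambda-1)M}{2C}+C(S-M)=CS,$$

because $C^2-2C=3(\lambda-1)/2$. □

**Theorem 4.2.** *Every nonnegative array with sum $S$ satisfies*

$$\mathrm{Err}_2(\mathcal A)\le\min\Big\{\lambda-1,\ \sqrt{(3\lambda-1)/2}\Big\}\cdot S.$$

*Moreover, $\Gamma(\lambda,2)=(1+o(1))\sqrt{3\lambda/2}$ as $\lambda\to\infty$.*

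*Proof.* Putting all of group $g$ into cluster $g$ costs at most $\lambda S$. With Lemma 4.1 this proves the inequality.

For the lower bound, put $\varepsilon=\lambda^{-1/4}$ and $j=\lfloor\sqrt{2\lambda/3}\rfloor$. Take five groups, each containing one counter $\varepsilon$. Groups 2 and 4 also contain $i/(2\lambda)$ for $1\le i\le j$. Group 3 also contains a counter $1$, and $i/(2\lambda)$ for $1\le i\le2j$. All other counters are zero, so $S=2+o(1)$.

Call a cluster *high* if its representative is at least $\varepsilon$, and *low* otherwise. Every group has a high candidate. A group with two high candidates costs at least $\lambda^{3/4}$, so we may assume there is none. By symmetry the counter $1$ lies in cluster 4. Then clusters 3 and 5 are low, and clusters 2 and 6 are high.

Let $t$ be the representative of cluster 3. Every counter of groups 2 and 3 pays at least $t$, and the counters of group 3 that exceed $t$ pay $1$. These two groups thus cost at least

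$$2\lambda t+(1-\varepsilon)(2j-2\lambda t)_+\ge2j(1-\varepsilon).$$

Likewise groups 4 and 5 cost at least $j(1-\varepsilon)$. Hence $\mathrm{Err}_2/S\ge(1-o(1))\,3j/2=(1-o(1))\sqrt{3\lambda/2}$. □

The bound is smaller than (1) for $\lambda=2$. For $\lambda\ge3$, the difference $2\sqrt{2\lambda+1}-3-\sqrt{(3\lambda-1)/2}$ is positive at $3$ and increasing.

Random hashing lowers the constant further. Define

$$\gamma=\sup_F\frac{E\min(V_1+V_2,\ V_3+V_4)}{\int_0^\infty-\ln F(x)\,dx},\qquad c_*=\sqrt{\gamma/2}. \tag{4}$$

Here $V_1,\dots,V_4\ge0$ are independent with distribution function $F$, and $F$ ranges over the laws for which the denominator is positive and finite.

**Lemma 4.3.** *We have $0.9114<\gamma\le0.9248$, and hence $0.675<c_*\le0.68$.*

The proof is in Appendix A.

**Theorem 4.4.** *For CM sketches with fully random hashing and any fixed $d$, as $\lambda\to\infty$,*

$$(c_*-o(1))\sqrt\lambda\ \le\ \Gamma^-(\lambda,2)\ \le\ \Gamma^+(\lambda,2)\ \le\ c_*\sqrt\lambda+O(\lambda^{1/4}).$$

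*Proof.* The lower bound is proved in Appendix B.2. For the upper bound, condition on the multiset of counter values and rescale so that $S=w_c$. Let $X$ be a uniform element of this multiset, so that $EX=1/\lambda$. Extend the array at both ends by independent copies of $X$.

The charge of each pair of groups below depends on only $4\lambda$ counters. The real ones among them form a sample without replacement. This is an i.i.d. sample conditioned on an event of probability at least $1-8\lambda^2/w_o$. Since charges are nonnegative and $w_o\to\infty$, it suffices to bound the expected charge of a pair for i.i.d. counters.

Put $\varepsilon=\lambda^{-1/4}$, $C=c_*\sqrt\lambda$, and

$$\eta=P(X>\varepsilon)\le\lambda^{-3/4},\qquad\alpha=\lambda E[X;X\le\varepsilon],\qquad\beta=\lambda E(X-\varepsilon)_+ .$$

Then $\alpha+\beta\le1$. Give each odd cluster $k$ the cap $\hat H_k=\max(\varepsilon,M_{k-1},M_k)$. For an even cluster $k$, let $Y=(\hat H_{k-1}+\hat H_{k+1})/2$, and let $G$ be the quantile function of $Y$. Using extra randomness at atoms, write $Y=G(U)$. Give cluster $k$ the cap $t=C^{-1}\int_0^UG$. With $Y'$ an independent copy of $Y$, we have

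$$Et=\frac{E\min(Y,Y')}{2C},\qquad E[Y\mathbf 1_{t<x}]\le Cx\quad(x\ge0). \tag{5}$$

The first relation uses $E\min(Y,Y')=2\int_0^1(1-u)G(u)\,du$, and the second uses $Y=C\,dt/dU$.

Each counter of groups $k-1$ and $k$ is charged at most $t$, plus its odd cap if it exceeds $t$. We bound three contributions.

*The base charge.* The variables $\hat H_{k\pm1}-\varepsilon$ are independent with distribution function $F(x)=P(X\le x+\varepsilon)^{2\lambda}$, and $\int_0^\infty-\ln F\le2\beta/(1-\eta)$. By (4), $E\min(Y,Y')\le\varepsilon+\gamma\beta/(1-\eta)$. Therefore

$$2\lambda Et\le2C\beta/(1-\eta)+O(\lambda^{1/4}).$$

*Counters at most $\varepsilon$.* Condition on the positions and values of the larger counters and on the extra randomness. This fixes the caps. The remaining counters are i.i.d. with mean $\alpha/(\lambda(1-\eta))$, and each group has at most $\lambda$ of them. By (5), their odd caps contribute at most $2C\alpha/(1-\eta)$.

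*Counters above $\varepsilon$.* The odd cap of such a counter is at most the sum of the $2\lambda$ counters that define it. These caps contribute at most $2\lambda(1/\lambda+2\eta)=O(\lambda^{1/4})$.

So each of the $\lceil w_c/2\rceil$ pairs has expected charge at most $2C+O(\lambda^{1/4})$. □

### 4.2 The Error with Multi-bit Indicators

Define

$$f(z)=\frac{e^z-1}{z}-1,\qquad\psi(\theta)=\theta\max_{m=1,2,\dots}m\,e^{1-\theta(m-1)},\qquad\Phi(\lambda,K)=f\Big(\frac{\ln\lambda}K\Big)\,\psi\Big(\frac{\ln\lambda}{K^2}\Big).$$

The function $\psi$ is positive and continuous, tends to $1$ as $\theta\to0$, and equals $e\theta$ for $\theta\ge\ln2$.

**Lemma 4.5.** *With the parameters of Sections 3.2 and 3.3,*

(a) $\Gamma(\lambda,K)\le(1+\delta)^2\,C_K(5K\lambda/\delta^2)-1$;

(b) $\Gamma(\lambda,K)\le f(z)+12/(rh)$.

*Proof.* (a) Use Ladder. Since $(1+\delta)^{1/K}-1\ge\delta/(2K)$, summing geometric series gives $\sum_kT_k\le5KS/\delta$. Let $a_g$ be the least $T_k$ among the candidates of group $g$. Then $M_g\le a_g\le T_g$, and every candidate has $T_k\le(1+\delta)a_g$.

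The candidates carry all $K$ levels. So a counter $x$ of group $g$ is charged at most $(1+\delta)a_g\,\mathrm{up}(x/a_g)$. By (3), the expected total charge is at most

$$(1+\delta)\,C\Big(S+\frac\lambda N\sum_ga_g\Big)\le(1+\delta)^2CS.$$

(b) Use Grid. The $s$ largest counters of a block incur no error. The counters of block $j$ that are at most $m_j$ incur total error at most $h\lambda m_j/s\le4W_j/(rh)$, and $\sum_jW_j\le3S$.

Any other counter $x$ of block $j$ satisfies $m_j<x\le W_j/s\le4r^3\lambda m_j$. Let $y=e^{z(i+U)}$ be the grid point in $[x,xe^z)$, and take an unreserved candidate $\ell\equiv i\pmod{K'}$. The groups that can use $\ell$ lie in at most three consecutive blocks, so $L_\ell\le m_j\le4L_\ell$. Hence

$$L_\ell\le y<16r^3\lambda e^zL_\ell=L_\ell e^{zK'},$$

and $y$ is the cap of $\ell$. Finally, $\ln(y/x)$ is uniform on $[0,z)$, so $E(y-x)=f(z)x$. □

The next two lemmas are proved in Appendices C and D.

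**Lemma 4.6.** *For CM sketches with fully random hashing:*

(a) $\Gamma^-(\lambda,K)\ge(1-3\delta)\,C_K(\delta^4\lambda)-1$ *if $0<\delta<1/3$ and $\delta^4\lambda>1$;*

(b) $\Gamma^-(\lambda,K)\ge(1-o(1))\frac{\ln\lambda}{2K}$ *if $\lambda\to\infty$ and $K>\ln^2\lambda$;*

(c) $\Gamma^-(\lambda,K)=\Omega(1/(\lambda K))$ *for all $\lambda,K\ge2$.*

**Lemma 4.7.** *Let $\lambda\to\infty$, $2\le K\le\ln^2\lambda$ and $|\ln(N/\lambda)|=O(\ln K)$. Then $C_K(N)-1\ge\frac{\ln N}{2K}$. If $K$ is bounded, then $C_K(N)=\Theta(\lambda^{1/K})$. If $K\to\infty$, then $C_K(N)-1=(1+o(1))\,\Phi(\lambda,K)$.*

**Theorem 4.8.** *There are absolute constants $c_1,c_2>0$ such that, for all integers $\lambda,K\ge2$,*

$$c_1\Phi(\lambda,K)\le\Gamma^-(\lambda,K)\le\Gamma^+(\lambda,K)\le\Gamma(\lambda,K)\le c_2\Phi(\lambda,K).$$

*As $\min(\lambda,K)\to\infty$, all three quantities equal $(1+o(1))\,\Phi(\lambda,K)$.*

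*Proof.* Every sequence of pairs $(\lambda,K)$ has a subsequence of one of the following kinds, so it suffices to treat these.

*$\lambda\to\infty$ and $K\le\ln^2\lambda$.* Apply Lemmas 4.5(a), 4.6(a) and 4.7 with $\delta=1/(4K^2)$. If $K$ is bounded, both bounds and $\Phi$ are $\Theta(\lambda^{1/K})$. If $K\to\infty$, the first assertion of Lemma 4.7 gives $\delta\,C_K(N)=o(C_K(N)-1)$ for both values of $N$. So both bounds are $(1+o(1))\Phi$.

*$\lambda\to\infty$ and $K>\ln^2\lambda$.* Here $\Phi\sim\ln\lambda/(2K)$. Lemma 4.6(b) gives the lower bound. Lemma 4.5(b) with $r=\lfloor\ln\lambda\rfloor$ gives the upper bound, since $z\sim\ln\lambda/K\to0$ and $f(z)\sim z/2$.

*$\lambda$ bounded.* Here $\Phi=\Theta(1/K)$, and Lemma 4.6(c) gives the lower bound. For the upper bound use Lemma 4.5(b) with $r=2$ if $K\ge8$, and $\Gamma\le\lambda-1$ otherwise. □

In particular, as $\lambda,K\to\infty$, the worst-case error per unit of counter mass is asymptotic to

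$$\frac{e\,\lambda^{1/K}}K\ \text{ if }K^2\le\log_2\lambda,\qquad\frac{K\lambda^{1/K}}{\ln\lambda}\ \text{ if }\sqrt{\ln\lambda}\ll K\ll\ln\lambda,\qquad\frac{\ln\lambda}{2K}\ \text{ if }K\gg\ln\lambda.$$

Thus indicators of $\log_2\ln\lambda-O(1)$ bits are necessary and sufficient for worst-case error $O(dn)$.

## 5 CONCLUSION

We replaced the 1-bit bound of [1] by a smaller bound that holds for every array. We found the optimal leading constants for arbitrary arrays and for wide, randomly hashed sketches, and the order of the error for every indicator length. The multi-bit upper bounds apply to our strategies and to the optimal classification, not to the iterative heuristic of [1]. A closed form for $c_*$ and the leading constants for fixed $K\ge3$ remain open.

## A PROOF OF LEMMA 4.3

Taking $P(V_i=0)=0.4$ and $P(V_i=1)=0.6$ gives $\gamma\ge0.8352/\ln2.5>0.9114$.

For the upper bound, let $u_1>\dots>u_4$ be the order statistics of four uniform variables, and put $v_i=F^{-1}(u_i)$. Averaging over the three pairings shows that the numerator of (4) equals

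$$\tfrac13E\big[2v_2+v_3+3v_4+\min(v_1-v_2,\ v_3-v_4)\big].$$

Bound the minimum by $v_1-v_2$ if $u_3>3/8$, and by $v_3-v_4$ otherwise. Since $v_i=\int_0^\infty\mathbf 1_{u_i>F(x)}\,dx$, the numerator is at most $\int_0^\infty R(F(x))\,dx$, where, with $p=1-q$,

$$R(q)=2p^2(1+q^2)+\tfrac13P\big(u_2\le q<u_1,\ u_3>\tfrac38\big)+\tfrac13P\big(u_4\le q<u_3\le\tfrac38\big).$$

It remains to show that $\Delta(q)=-0.9248\ln q-R(q)\ge0$ on $(0,1]$.

**Case $q\ge3/8$.** The two probabilities are $4p(q-\frac38)^2(q+\frac34)$ and $0$. This gives

$$\Delta(q)=p\Big[0.9248\sum_{j\ge0}\frac{p^j}{j+1}-\frac{175}{192}-\frac{9p}{16}-\frac{2p^3}3\Big].$$

Coefficient by coefficient, the bracket is at least

$$0.154\,p^3(p-0.4)^2+0.3072\,(p^2-0.75p+0.14)^2+(0.049p^2-0.036p+0.007).$$

The last quadratic has negative discriminant, so $\Delta\ge0$.

**Case $q\le3/8$.** The two probabilities are $0$ and $4q(p^3-(5/8)^3)$, so $R(q)=2-\frac{383}{128}q+\frac23q^4$. For $q\le1/3$,

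$$\Delta(q)\ge-0.9248\ln q+2.967q-2\ge0.9248\Big(1+\ln\frac{2.967}{0.9248}\Big)-2>0.$$

On $[1/3,3/8]$ we have $\Delta'\ge-2.775+2.992-0.141>0$, which completes the proof. □

## B LOWER BOUNDS UNDER RANDOM HASHING

### B.1 Reduction to Poisson Arrays

Let $\nu$ be a finite nonzero measure on a bounded subset of $(0,\infty)$. In a *Poisson array*, each counter independently receives a Poisson process of ball weights with intensity $\nu$.

**Lemma B.1.** *If $\mathcal P$ is a Poisson array with $L$ groups, then $\Gamma^-(\lambda,K)\ge E\,\mathrm{Err}_K(\mathcal P)/E\,S(\mathcal P)$.*

*Proof.* Take $m=\lfloor|\nu|w_o/d\rfloor$ IDs. Give the $i$-th the frequency $\lceil w_o\xi_i\rceil$, where $\xi_i$ is the $i/(m+1)$ quantile of $\nu/|\nu|$. Then $dn\sim w_o^2\int x\,d\nu$. By the Poisson limit theorem, any $L$ consecutive groups, divided by $w_o$, converge in law to $\mathcal P$.

Restricting a classification to a stretch of groups can only lower representatives. So $\mathrm{Err}_K(\mathcal A)$ is at least the sum of the errors of $\lfloor w_c/L\rfloor$ disjoint, identically distributed stretches. Since $\mathrm{Err}_K$ is continuous, homogeneous and nonnegative, Fatou's lemma gives

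$$\liminf\ E\,\mathrm{Err}_K(\mathcal A)/w_o^2\ge E\,\mathrm{Err}_K(\mathcal P)/(L\lambda).$$

Finally, $E\,S(\mathcal P)=L\lambda\int x\,d\nu$. □

### B.2 The Lower Bound in Theorem 4.4

Fix $F$, and let $\gamma_F$ be its ratio in (4). Replacing $V_i$ by $\min((V_i-\kappa)_+,1/\kappa)$ does not increase the denominator, and the numerator converges as $\kappa\to0$. So we may assume that $F$ has bounded support and $F(0)>0$.

Let $Y=(V_1+V_2)/2$ have quantile function $G$, and let $Y'$ be an independent copy. Put

$$\sigma=E\min(Y,Y'),\qquad\beta=\tfrac12\int_0^\infty-\ln F,\qquad a=\sqrt{2\beta/\sigma},\qquad Z=a\int_0^UG.$$

Then $\sigma/\beta=\gamma_F$ and $aEZ=\beta$. For all $t,y\ge0$,

$$t+ay\,P(Z>t)\ge\chi(y):=aE\min(Y,y). \tag{6}$$

Indeed, with $u=P(Z\le t)$ we have $a\int_0^uG\le t$ and $E\min(Y,y)\le\int_0^uG+(1-u)y$.

Take a Poisson array of $L$ groups with three kinds of balls, at the following rates per group:

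- *large* balls, with weights exceeding $x$ occurring at rate $-\frac12\ln F(x)$;
- *medium* balls, at rate $a\sqrt\lambda$, with weights distributed as $Z/\sqrt\lambda$ (zero weights are discarded);
- *guard* balls, at rate $\lambda^{1/8}$, with weight $\varepsilon=\lambda^{-1/4}$.

The expected sum of the array is $L(2\beta+o(1))$.

Let $\lambda\to\infty$ with $L$ fixed. With probability $1-o(1)$, every group contains a guard and, uniformly in $t\ge0$, has at least $\sqrt\lambda\,(aP(Z>t)-o(1))$ counters above $t/\sqrt\lambda$. This follows from the Glivenko–Cantelli theorem, because the expected number of collisions between medium balls is $O(1)$.

On this event, as in Theorem 4.2, either the cost is at least $\lambda^{3/4}$ or high and low clusters alternate. Suppose they alternate. Let $H_k^*$ be the largest weight of a large ball in groups $k-1$ and $k$, or $0$ if there is none. It has law $F$, and a high cluster $k$ has representative at least $H_k^*$.

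Consider a low cluster $k$ with $3\le k\le L-1$ and representative $t/\sqrt\lambda<\varepsilon$. Put $Y_k=(H^*_{k-1}+H^*_{k+1})/2$. By (6), groups $k-1$ and $k$ cost at least

$$2\sqrt\lambda\,\big(t+aY_kP(Z>t)-o(1)\big)\ge2\sqrt\lambda\,\big(\chi(Y_k)-o(1)\big).$$

The variables $\chi(Y_k)$ are bounded, have mean $a\sigma$, and have finite range of dependence. Their joint law does not depend on $\lambda$. Hence the smaller of their sums over even $k$ and over odd $k$ has expectation $La\sigma/2-O(\sqrt L)$. For large $\lambda$, the alternative cost $\lambda^{3/4}$ exceeds the resulting bound. Applying Lemma B.1 and then letting $L\to\infty$ gives

$$\liminf_{\lambda\to\infty}\frac{\Gamma^-(\lambda,2)}{\sqrt\lambda}\ge\frac{a\sigma}{2\beta}=\sqrt{\gamma_F/2}.$$

Taking the supremum over $F$ finishes the proof. □

## C PROOF OF LEMMA 4.6

We first give a distribution on which the ladder is optimal. The proof is a calibration argument, as in the calculus of variations.

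**Lemma C.1.** *For $N>1$ there is a bounded variable $X\ge0$ that takes its positive maximum with probability $1/N$ and has the following property. If $0\le y_1\le\dots\le y_K$ and $y_K\ge\max X$, then*

$$y_1+\sum_{i<K}(y_{i+1}-y_i)\,P(X>y_i)\ge C_K(N)\,EX.$$

*Proof.* The left side is the mean of $X$ rounded up to the levels $y_i$. Use the notation of Section 3.2. Define $\tilde X$ on $[1/N,\rho]\cup\{1\}$ by $P(\tilde X>b(s))=\tau(s)$ for $0\le s\le K-1$. Then $P(\tilde X=1)=1/N$. We take $X=\tilde X-1/N$ and shift the levels accordingly.

Lowering each level to the support of $\tilde X$, and replacing repeated copies of $1$ by $\rho$, does not increase the rounded mean. So assume that $y_K=1$ and $y_i=b(s_i)$ with $s_i\in[0,K-1]$ for $i<K$.

Define a continuous function $\varphi$ on $[1/N,1]$ by $\varphi(1/N)=1/N$, by $\varphi'(b(s))=\tau(s-1)$ for $0<s<K-1$, and by $\varphi'=\tau(K-2)$ on $(\rho,1)$. Then $\varphi$ is concave and $\varphi(y)\le y$, with equality on $[b(0),b(1)]$. For $s\in[0,K-1]$ put

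$$\kappa(s)=\min_y\big\{(y-b(s))\,\tau(s)-\varphi(y)+\varphi(b(s))\big\}.$$

By concavity, the minimum is attained at $y=b(s+1)$. The function $\kappa$ is continuous. Away from integers, (2) gives $Cb'(s)=b(s+1)-b(s)$ and $C\tau'(s)=\tau(s)-\tau(s-1)$, so

$$\kappa'(s)=(b(s+1)-b(s))\,\tau'(s)+(\tau(s-1)-\tau(s))\,b'(s)=0.$$

Thus $\kappa$ is constant. By telescoping, the rounded mean of $\tilde X$ is at least $\varphi(1)+(K-1)\kappa$, with equality for every realization of the ladder. Averaging over the ladder and using (3), this minimum equals

$$E\min(1,C\tilde X)=C\,E\tilde X-(C-1)/N.$$

Subtracting $1/N$ gives $C\,EX$. □

**Proof of (a).** Take $X$ from Lemma C.1 with $N=\delta^4\lambda$. Use one Poisson group, with $\nu$ equal to $\delta$ times the law of $X$ restricted to $(0,\infty)$. A counter exceeds $y$ with probability at least $v(y)=\delta(1-\delta)P(X>y)$. We may therefore generate the counters from independent $U_i$ so that counter $i$ exceeds $y$ whenever $U_i<v(y)$.

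Every nonzero $v(y)$ is at least $v_0=\delta(1-\delta)/N$. As $v$ decreases, $\#\{i:U_i<v\}/(\lambda v)$ is a martingale with mean $1$ and variance at most $1/(\lambda v)$. By Kolmogorov's maximal inequality, it stays at least $1-\delta$ on $[v_0,1]$, except with probability at most $1/(\delta^2\lambda v_0)=\delta/(1-\delta)$.

On that event, at least $(1-\delta)^2\delta\lambda P(X>y)$ counters exceed $y$, for every $y\ge0$. If the $K$ representatives are $y_1\le\dots\le y_K$, then $y_K\ge\max X$, and the cost is at least

$$\lambda y_1+\sum_{i<K}(y_{i+1}-y_i)\,\#\{\text{counters}>y_i\}\ge(1-\delta)^2\,C_K(N)\,\delta\lambda EX.$$

The expected sum of the group is $\delta\lambda EX$. Since $(1-\delta)^2\big(1-\frac\delta{1-\delta}\big)\ge1-3\delta$, Lemma B.1 gives the claim.

**Proof of (b).** Put $r=\lfloor\ln\lambda\rfloor$, $L=\lceil K/r\rceil$, $I=rK$ and $\zeta=\ln(\lambda/r^3)/I$. For $1\le i\le I$, let balls of *type* $i$ have weight $e^{\zeta i}$ and rate $(\zeta/r)e^{-\zeta i}$ per counter. The total rate is at most $1/r$. In $L$ groups, each type has expected total weight $\omega=L\lambda\zeta/r$.

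The number of counters whose only ball has type $i$ is binomial, with mean $(1-o(1))\,\omega e^{-\zeta i}=\Omega(r)$. Call the type *good* if this number is at least $1-r^{-1/3}$ times its mean. By Chebyshev's inequality, the number $I'$ of good types satisfies $EI'=(1-o(1))I$.

There are $K+L-1=(1+o(1))K$ representatives. Partition the good types according to the smallest representative that is at least their weight. Within a class, the $j$-th largest type has relative error at least $(j-1)\zeta$. A class of $\ell$ types therefore contributes error at least $(1-o(1))\,\omega\zeta\ell(\ell-1)/2$. By convexity and $I/K\to\infty$,

$$E\,\mathrm{Err}_K\ge(1-o(1))\,\omega\zeta I^2/(2K).$$

Divide by the expected sum $I\omega$ and apply Lemma B.1.

**Proof of (c).** Take $L=10K$, and spread total rate $3$ uniformly over the weights $1,\dots,100K$. Among $20K$ of the counters, the expected number of positive ones exceeds $19K$. Two counters are equal and positive with probability at most $1/(100K)$. So the expected number of distinct positive values is at least $19K-2K=17K$.

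There are fewer than $11K$ representatives, all integers. Each value that is not a representative causes error at least $1$. The expected error is thus at least $6K$, while the expected sum is $O(\lambda K^2)$. Lemma B.1 applies. □

## D PROOF OF LEMMA 4.7

Let $z>0$ solve $f(z)=C-1$. The functions $\tau(v)$, $e^{-zv}$ and $e^{-z(v+1)}$ all satisfy $g(v)=\rho\int_{v-1}^vg$ for $v\ge0$. On $[-1,0)$ we have

$$e^{-z(v+1)}\le\tau(v)\le e^{-zv}.$$

These Lundberg-type inequalities persist for all $v\ge0$, because the supremum of any violation is at most $\rho$ times itself. For $C=C_K(N)$ and $v=K-1$ they give

$$\frac{\ln N}K\le z\le\frac{\ln N}{K-1}. \tag{7}$$

Since $f(z)\ge z/2$, the first assertion follows.

Next write $j=K+m-1$ and $a_m=(\rho m)^j/j!$. Replacing each $U_i$ by $1-U_i$ gives

$$\tau(K-1)=(1-\rho)\sum_{m\ge1}\rho^j\,P(U_1+\dots+U_j<m).$$

Comparing with the volume of a simplex, each probability lies between $(m^j-j(m-1)^j)/j!$ and $m^j/j!$. Thus, for every $m\ge1$,

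$$(1-\rho)\big(1-j(1-\tfrac1m)^j\big)\,a_m\le\tau(K-1)\le\sum_{i\ge1}a_i,\qquad a_m\le\Big(\frac{e\rho m}K\Big)^K(e\rho)^{m-1}. \tag{8}$$

For bounded $K$, this gives $\tau(K-1)=\Theta(\rho^K)$ as $\rho\to0$, which proves the second assertion.

Now let $K\to\infty$, and put $\theta=\ln\lambda/K^2$ and $z_0=\theta K$. Passing to subsequences leaves two cases.

**Case $\theta\to0$.** By (7), $z-z_0\to0$ and $z/z_0\to1$. The function $f(z)/z=\sum_{i\ge0}z^i/(i+2)!$ has logarithmic derivative in $[0,1]$. Hence $f(z)\sim f(z_0)\sim\Phi$.

**Case $\theta\ge\theta_0>0$.** Let $D(\theta)=\max_mm\,e^{-\theta(m-1)}$. On $[\theta_0/2,\infty)$ this function is at least $1$, bounded and uniformly continuous, and the maximizing $m$ is bounded. With $D=D(\theta)$ we have $\Phi\sim eD\lambda^{1/K}/K\to\infty$.

Fix $c>0$ and test $\rho=cK/(eD\lambda^{1/K})$. The last bound in (8) becomes

$$a_m\le\frac1\lambda\Big(\frac{c\,m\,e^{-\theta'(m-1)}}D\Big)^K,\qquad\theta'=\theta-\frac{\ln(cK/D)}K=\theta-o(1).$$

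If $c<1$, the bases of these powers are at most $c+o(1)$ and have bounded sum. So $\tau(K-1)\le\lambda^{-1}e^{-\Omega(K)}<1/N$.

If $c>1$, take the $m$ that attains $D$. The lower bound in (8) and Stirling's formula give $\tau(K-1)\ge\lambda^{-1}c^KK^{-O(1)}>1/N$.

By monotonicity in $\rho$, we conclude that $C_K(N)\sim eD\lambda^{1/K}/K\sim\Phi$. Since $\Phi\to\infty$, the same holds for $C_K(N)-1$. □
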